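\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Dc}{\mathcal{D}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[The sharp loss of quadratic Lyapunov methods]{The sharp loss of quadratic Lyapunov methods for input-to-state stability of time-varying evolution equations}
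\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how much of the input-to-state stability (ISS) margin of a time-varying evolution equation can be certified by a quadratic Lyapunov function. Consider a uniformly exponentially stable evolution family on a complex Hilbert space, perturbed through bounded operators by arbitrary nonlinearities with a linear gain bound. Let $r<\infty$ be the supremum of the gains for which all these systems are ISS, and let $\kappa$ be the ratio of $r$ to its elementary Gronwall estimate. We prove that for each gain below $cr/\sqrt{\ln(2+\kappa)}$, where $c$ is an absolute constant, all the perturbed systems share a quadratic, possibly non-coercive, ISS Lyapunov function. Smooth periodic systems built from a Siegel disc show that this order is optimal. Over the real field the loss can be a power of $\kappa$.
\end{abstract}

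\maketitle

\section*{Introduction}

Input-to-state stability (ISS), which goes back to Sontag \cite{Son89}, is usually verified by means of a Lyapunov function. Converse theorems guarantee that such functions exist, both for ordinary differential equations \cite{SoW95} and for wide classes of time-invariant infinite-dimensional systems \cite{BaM26}; see also the survey \cite{MiP20}. The functions given by these theorems are in general not quadratic, whereas most of those used in practice are. It is therefore important to know what the restriction to quadratic functions costs.

\textbf{Time-varying evolution equations.}
Heni, Mironchenko, Wirth, Damak and Hammami \cite{HMW25} developed Lyapunov methods for systems
\begin{equation}\label{eq:semilinear}
\dot x=A(t)x+B(t)u+\psi(t,x,u),\qquad \|\psi(t,x,u)\|\le a\|x\|+b\|u\|,
\end{equation}
with the bound on $\psi$ imposed near the origin. Here $B$ is bounded, and the possibly unbounded operators $A(t)$ generate an evolution family with $\|W(t,s)\|\le ke^{-w(t-s)}$. They use the non-coercive quadratic function $\int_t^\infty\|W(\tau,t)x\|^2d\tau$, and their estimate of its derivative requires $a<w/k^2$. The supremum $r$ of the gains $a$ for which all systems \eqref{eq:semilinear} are ISS may be far larger. We ask how close to $r$ one can get with the best quadratic function.

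\textbf{Stability radii.}
The number $r$ is a stability radius. For time-invariant complex matrices and one full perturbation block, it is the inverse norm of an input-output operator, and quadratic functions lose nothing \cite{HiP86}. For time-varying systems this inverse norm is only a lower bound \cite{HIP89,HiP94,CLM00}. Hinrichsen, Ilchmann and Pritchard \cite{HIP89} improved the bound by scalar Bohl transformations, that is, by time-dependent weights, and left open whether the improved bound is exact. An exact formula is known if the perturbations may have memory \cite{Jac98}, but this is a larger class than the one in \eqref{eq:semilinear}. Related gaps have been studied for the structured singular value \cite{Tre00} and for the circle criterion \cite{Rum01}.

\textbf{Contribution.}
Let $r_q$ be the supremum of the gains that admit a common quadratic ISS Lyapunov function, and let $\kappa=rk/w$ be finite. We prove that on every complex Hilbert space
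\[
r_q\le r\le C\sqrt{\ln(2+\kappa)}\;r_q
\]
with an absolute constant $C$, and that the factor $\sqrt{\ln(2+\kappa)}$ is optimal. The estimate does not involve the dimension and needs no regularity of $A(\cdot)$ beyond the existence of $W$. It extends to structured perturbations, including nonlinearities acting pointwise in space, and it is already achieved by a weighted small-gain test. Our examples also answer the question from \cite{HIP89} in the negative.

The main step is to pass from products in which one perturbation acts repeatedly to time-ordered products of different perturbations. For general polynomials in $N$ variables this is known as non-symmetric polarization \cite{DeS17,CaM18}. It costs a factor $\ln N$ already in degree two, because of the triangular projection \cite{KwP70}. We show that for perturbations which act as multipliers the cost is only $\sqrt{\ln N}$ per factor.

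Section~\ref{sec:margins} introduces the margins and states the main theorems. Section~\ref{sec:weights} relates weights to Lyapunov functions. The estimate for ordered products is proved in Section~\ref{sec:ordered} and applied in Section~\ref{sec:converse}. The examples are constructed in Section~\ref{sec:examples}, and Section~\ref{sec:conclusion} concludes the paper.

\textbf{Notation.}
We write $\R_+=[0,\infty)$, and $\K$ is $\R$ or $\C$. The space of bounded operators from $X$ to $Y$ is $L(X,Y)$, and $L(X)=L(X,X)$. The letters $c,C$ denote positive absolute constants whose values may change. Functions are identified with the corresponding multiplication operators.

\section{ISS margins of time-varying semi-linear systems}\label{sec:margins}

\subsection{The class of systems}
Let $X$ be a Hilbert space over $\K$. We assume the following throughout.
\begin{description}
\item[$(\Hc_1)$] $\{W(t,s)\}_{t\ge s\ge0}$ is a strongly continuous evolution family on $X$, and $\|W(t,s)\|\le ke^{-w(t-s)}$ for some $k,w>0$.
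\item[$(\Hc_2)$] $Y=L^2(\Omega,H)$ is separable, where $\Omega$ is a $\sigma$-finite measure space and $H$ is a Hilbert space over $\K$. The maps $D:\R_+\to L(Y,X)$ and $E:\R_+\to L(X,Y)$ are strongly continuous, and $\beta:=\sup_t\|D(t)\|\cdot\sup_t\|E(t)\|\in(0,\infty)$.
\end{description}
For an $H$-valued function $y$, let $|y|$ be its pointwise norm. Given a \emph{gain} $a\ge0$, we consider
\begin{equation}\label{eq:system}
\dot x(t)=A(t)x(t)+D(t)v(t)+u(t),\qquad |v(t)|\le a|E(t)x(t)|.
\end{equation}
The generator $A$ enters only through $W$. A \emph{solution} starting at time $s$ consists of locally square integrable $v,u$ and the function
\[
x(t)=W(t,s)x(s)+\int_s^tW(t,\tau)\big(D(\tau)v(\tau)+u(\tau)\big)d\tau,
\]
subject to the inequality in \eqref{eq:system} almost everywhere.

In the \emph{unstructured case}, $\Omega$ is a point, $H=X$ and $D=E=I$. Then \eqref{eq:system} contains all systems \eqref{eq:semilinear}, since $\psi$ splits into parts of norm at most $a\|x\|$ and $b\|u\|$. The choice $X=Y=L^2(\Omega)$, $H=\K$, $D=E=I$ describes partial differential equations with a pointwise nonlinearity.

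Let $\Mc$ be the set of strongly measurable $\Delta:\R_+\times\Omega\to L(H)$ whose values are contractions. The constraint in \eqref{eq:system} means that $v=\Delta Ex$ for some $\Delta\in a\Mc$. Let $W_\Delta$ be the evolution family of $\dot x=(A+D\Delta E)x$, defined by the Dyson--Phillips series. On $\Hc=L^2(\R_+,Y)$ define
\[
(Lv)(t)=\int_0^tE(t)W(t,s)D(s)v(s)\,ds .
\]
Young's inequality gives $\|L\|\le k\beta/w$. A \emph{weight} is a measurable function $\theta:\R_+\times\Omega\to(0,\infty)$ such that $\theta$ and $1/\theta$ are bounded.

\begin{dfn}
A continuous function $V(t,x)=\langle P(t)x,x\rangle$, where the operators $P(t)$ are self-adjoint and uniformly bounded, is a \emph{quadratic ISS Lyapunov function for the gain $a$} if $V(t,x)>0$ for $x\ne0$ and there is $\eta>0$ such that all solutions of \eqref{eq:system} satisfy
\begin{equation}\label{eq:dissipation}
V(t,x(t))-V(s,x(s))\le\int_s^t\big(-\eta\|x(\tau)\|^2+\eta^{-1}\|u(\tau)\|^2\big)d\tau,\qquad t\ge s.
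\end{equation}
We define three margins:
\begin{align*}
r&=\sup\{a:\ W_\Delta\text{ is uniformly exponentially stable for each }\Delta\in a\Mc\},\\
r_q&=\sup\{a:\ \text{there is a quadratic ISS Lyapunov function for the gain }a\},\\
r_s&=\sup\{\|\theta L\theta^{-1}\|^{-1}:\ \theta\text{ is a weight}\}.
\end{align*}
\end{dfn}

For \eqref{eq:semilinear} with right-continuous inputs, \eqref{eq:dissipation} makes $V$ a non-coercive ISS Lyapunov function in dissipative form in the sense of \cite{HMW25}.

For $a>r$, some linear system contained in \eqref{eq:system} is not ISS. Hence the next lemma identifies $r$ as the ISS margin.

\begin{lem}\label{lem:uniform}
If $a<r$, there are $M,\omega>0$ such that $\|W_\Delta(t,s)\|\le Me^{-\omega(t-s)}$ for all $\Delta\in a\Mc$ and $t\ge s\ge0$. All solutions of \eqref{eq:system} satisfy
$\|x(t)\|\le Me^{-\omega(t-s)}\|x(s)\|+\frac M\omega\|u\|_\infty$.
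\end{lem}

\begin{proof}
There is $T>0$ such that $\|W_\Delta(t,s)\|\le\frac12$ whenever $\Delta\in a\Mc$, $s\ge T$ and $t-s\ge T$. Otherwise we could choose disjoint intervals $[s_j,t_j]$ of length at least $j$ and $\Delta_j\in a\Mc$ with $\|W_{\Delta_j}(t_j,s_j)\|>\frac12$. A perturbation equal to $\Delta_j$ on each $[s_j,t_j]$ would contradict $a<r$. The first claim now follows from the Gronwall bound $\|W_\Delta(t,s)\|\le ke^{ak\beta(t-s)}$, and the second from variation of constants.
\end{proof}

\subsection{Main results}
If $r<\infty$, put
\[
\kappa=\frac{rk\beta}{w}.
\]
This is the ratio of $r$ to the elementary lower bound $w/(k\beta)$.

\begin{thm}\label{thm:main}
Let $\K=\C$ and assume $(\Hc_1)$ and $(\Hc_2)$. For every $a\in(0,r)$,
\[
r_q\ge r_s\ge\frac{c\,a}{\sqrt{\ln(2+ak\beta/w)}}.
\]
In particular, $r=\infty$ implies $r_q=r_s=\infty$, and if $r<\infty$, then
\[
r_s\le r_q\le r\le C\sqrt{\ln(2+\kappa)}\;r_s .
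\]
\end{thm}

\begin{thm}\label{thm:sharp}
For every sufficiently small $\varepsilon>0$ there are $n$ and a smooth periodic function $A:\R_+\to\K^{n\times n}$ satisfying $(\Hc_1)$ such that, in the unstructured case, $r\ge c$ and $r_q\le\varepsilon$. Moreover:
\begin{enumerate}
\item[$(i)$] if $\K=\C$, then $n\le C\varepsilon^{-2}$ and $\kappa\le\exp(C\varepsilon^{-2})$;
\item[$(ii)$] if $\K=\R$, then $n\le C\ln(1/\varepsilon)$ and $\kappa\le\varepsilon^{-C}$.
\end{enumerate}
\end{thm}

Thus, for $\kappa_0\ge2$, the supremum of $r/r_q$ over all complex systems with $\kappa\le\kappa_0$ lies between $c\sqrt{\ln\kappa_0}$ and $C\sqrt{\ln\kappa_0}$. By $(ii)$, Theorem~\ref{thm:main} fails for $\K=\R$. It can still be applied to the complexification of a real system.

\section{Weights and quadratic ISS Lyapunov functions}\label{sec:weights}

The two arguments in this section are classical in spirit. We give them in the form that we need. The first uses the available storage of Willems \cite{Wil72}.

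\begin{prop}\label{prop:storage}
We have $w/(k\beta)\le r_s\le r_q\le r$.
\end{prop}

\begin{proof}
The first inequality follows by taking $\theta=1$.

Suppose that $a\|\theta L\theta^{-1}\|<1$. For $z=(z_1,z_2)\in\Hc\times L^2(\R_+,X)$, let $x$ solve the differential equation in \eqref{eq:system}, without the constraint, for $x(0)=0$, $v=\theta^{-1}z_1$ and $u=\sqrt\eta\,z_2$. Put $\Lc z=(a\theta Ex,\sqrt\eta\,x)$. One block of $\Lc$ is $a\theta L\theta^{-1}$ and the other three are $O(\sqrt\eta)$. Fix $\eta>0$ with $\|\Lc\|<1$.

Let $\Lc_t=\Lc\mathbf 1_{[t,\infty)}$, and let $O_tx=(a\theta EW(\cdot,t)x,\sqrt\eta\,W(\cdot,t)x)$, extended by zero to $[0,t)$. Completing the square, we obtain
\[
V(t,x):=\sup_z\big(\|O_tx+\Lc_tz\|^2-\|z\|^2\big)=\big\langle(I-\Lc_t\Lc_t^*)^{-1}O_tx,O_tx\big\rangle .
\]
These quadratic forms are uniformly bounded, and $V(t,x)\ge\eta\int_t^\infty\|W(\tau,t)x\|^2d\tau>0$ for $x\ne0$. The function $V$ is continuous because $O_t$ and $\Lc_t\Lc_t^*$ are strongly continuous in $t$.

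By definition, $V(s,x)$ is the supremum of $\int_s^\infty\rho(\tau)\,d\tau$ over the unconstrained trajectories starting from $x$ with square integrable $v,u$, where
\[
\rho=a^2\|\theta Ex\|^2-\|\theta v\|^2+\eta\|x\|^2-\eta^{-1}\|u\|^2 .
\]
Concatenating trajectories gives $V(s,x(s))\ge\int_s^t\rho\,d\tau+V(t,x(t))$. Under the constraint in \eqref{eq:system}, the first two terms of $\rho$ have a non-negative sum. This proves \eqref{eq:dissipation}, so $r_s\le r_q$.

Finally, \eqref{eq:dissipation} bounds $\int_s^\infty\|W_\Delta(t,s)x\|^2dt$ by a multiple of $\|x\|^2$, uniformly in $s$, for $\Delta\in a\Mc$. By Datko's theorem \cite{Dat72}, an exponentially bounded evolution family with this property is uniformly exponentially stable. Hence $r_q\le r$.
\end{proof}

The second argument produces a weight. It combines an extremal norm \cite{RoS60}, Krivine's form of Grothendieck's inequality \cite{Kri74}, proved by the usual truncation method \cite{DJT95}, and a change of density as in \cite{JoJ78}.

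\begin{prop}\label{prop:weight}
Let $M\ge1$ and $K>0$. Suppose that
\begin{equation}\label{eq:products}
\|L\Delta_d\cdots L\Delta_1\|\le MK^d\qquad\text{for all }d\ge1\text{ and }\Delta_1,\dots,\Delta_d\in\Mc .
\end{equation}
Then $\|\theta L\theta^{-1}\|\le42K$ for some weight $\theta$.
\end{prop}

\begin{proof}
For scalar $g\in L^2(\R_+\times\Omega)$ put
\[
\Nc(g)=\sup\big\{K^{-d}\|L\Delta_d\cdots L\Delta_1v\|:\ d\ge0,\ \Delta_j\in\Mc,\ v\in\Hc,\ |v|\le|g|\big\}.
\]
This is a norm which is monotone in $|g|$. It satisfies $\|g\|\le\Nc(g)\le M\|g\|$ and $\Nc(|Lv|)\le K\Nc(|v|)$.

\textbf{Step 1.} For a finite family $(v_i)$ in $\Hc$, set $\sigma=(\sum|v_i|^2)^{1/2}$ and $\sigma_L=(\sum|Lv_i|^2)^{1/2}$. Let $\gamma\le M\|L\|$ be the least constant with $\Nc(\sigma_L)\le\gamma\Nc(\sigma)$ for all finite families.

Let $v=\sum\epsilon_iv_i$ with independent random signs. Pointwise, $\E|v|^2=\sigma^2$ and $\E|v|^4\le3\sigma^4$. The same relations for $Lv$ and H\"older's inequality give $\sigma_L\le\sqrt3\,\E|Lv|$. Write $v=v'+v''$ with $v''=v\mathbf 1_{\{|v|>6\sigma\}}$. Then $|v'|\le6\sigma$, $\E|v''|^2\le\sigma^2/12$, and
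\[
\sigma_L\le\sqrt3\,\E|Lv'|+\sqrt3\,(\E|Lv''|^2)^{1/2}.
\]
Applying $\Nc$ gives $\gamma\le6\sqrt3K+\gamma/2$. Thus $\gamma\le21K$.

\textbf{Step 2.} Put $\tau=\sigma_L/(42K)$ and $e=(\sigma^2-\tau^2)_+^{1/2}$. Since $\sigma\le\tau+e$ and $2\Nc(\tau)\le\Nc(\sigma)$, we have $\|\tau\|\le\Nc(\tau)\le\Nc(e)\le M\|e\|$. Let $\chi=M^2$ on $\{\sigma>\tau\}$ and $\chi=1$ elsewhere. Then
\[
\int\chi(\tau^2-\sigma^2)\le\|\tau\|^2-M^2\|e\|^2\le0 .
\]
As the family $(v_i)$ varies, the functions $\tau^2-\sigma^2$ form a convex cone in $L^1$. The set $\{\chi:1\le\chi\le M^2\}$ is convex and weak-$*$ compact in $L^\infty$. By the minimax theorem \cite{Sio58}, one $\chi$ from this set satisfies $\int\chi(\tau^2-\sigma^2)\le0$ for all families. Take $\theta=\sqrt\chi$ and consider families with one element.
\end{proof}

\section{Ordered products of perturbations}\label{sec:ordered}

In this section $\K=\C$. We fix equivalent norms $\|\cdot\|_t$, $t\ge0$, on $X$ such that $\|W(t,s)x\|_t\le\|x\|_s$. They need not be Hilbert norms.

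An \emph{operator on} $J=[s,t]$ is an element of $L(X)$ regarded as a map from $(X,\|\cdot\|_s)$ to $(X,\|\cdot\|_t)$. A \emph{chain} in $J$ is a sequence $I_1,\dots,I_n$ of closed, possibly degenerate, subintervals with $\max I_\alpha\le\min I_{\alpha+1}$.

We suppress the free evolution in the notation. If $Z_\alpha$ is an operator on $I_\alpha$, then $Z_n\cdots Z_1$ denotes the operator on $J$ obtained by inserting $W$ in all gaps, including those at the two ends of $J$. The symbol $1$ denotes the free evolution on the interval in question. With this convention, products such as $(1+Z_2)(1+Z_1)$ expand in the usual way.

\subsection{Admissible operators}
Define the closed, absolutely convex set
\[
\Bc(J)=\{Z:\ 1+\zeta Z\text{ is a contraction on }J\text{ for all }|\zeta|\le1\}.
\]
We call $(x,x^*)\in X\times X^*$ a \emph{test pair} for $J$ if $|x^*(Zx)|\le1$ for all $Z\in\Bc(J)$.

\begin{lem}\label{lem:B}
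Let $I_1,\dots,I_n$ be a chain in $J$ and let $Z_\alpha\in\Bc(I_\alpha)$.
\begin{enumerate}
\item[$(i)$] If $\Phi(\zeta)=1+\sum_{d\ge1}\zeta^d\Phi_d$ is entire and is a contraction on $J$ for $|\zeta|\le1$, then $\Phi_d\in2\Bc(J)$ for all $d\ge1$.
\item[$(ii)$] We have $Z_n\cdots Z_1\in\Bc(J)$ and $\sum_\alpha Z_\alpha\in2\Bc(J)$.
\item[$(iii)$] If $U_\alpha\in\frac16\Bc(I_\alpha)$, then
\[
\sum_\alpha(1+U_n)\cdots(1+U_{\alpha+1})\,Z_\alpha\,(1+U_{\alpha-1})\cdots(1+U_1)\in6\Bc(J).
\]
\item[$(iv)$] If $\gamma>0$ and $|x^*(Gx)|\le\gamma$ for all test pairs, then $G\in\gamma\Bc(J)$.
\end{enumerate}
\end{lem}

\begin{proof}
$(i)$ For $|\zeta|\le1$, the operator
\[
1+\tfrac12\zeta\Phi_d=\frac1{2\pi}\int_0^{2\pi}\Phi(e^{i\phi})\big(1+\re(\zeta e^{-id\phi})\big)d\phi
\]
is an average of contractions.

$(ii)$ The operator $1+\zeta Z_2Z_1$ is the mean of the two contractions $(1\pm\zeta Z_2)(1\pm Z_1)$. Induction gives the first claim. For the second, apply $(i)$ to $\prod_\alpha(1+\zeta Z_\alpha)$.

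$(iii)$ Since $\sum_{d\ge1}2\cdot3^{-d}=1$, part $(i)$ shows that $\prod_\alpha(1+R_\alpha)-1\in\Bc(J)$ whenever $R_\alpha\in\frac13\Bc(I_\alpha)$. Take $R_\alpha=U_\alpha+\zeta Z_\alpha/6$ and extract the coefficient of $\zeta$ by Cauchy's formula.

$(iv)$ An operator $Z$ belongs to $\Bc(J)$ if and only if
\[
|x^*(Zx)|\le\|x^*\|_t\|x\|_s-|x^*(W(t,s)x)|\qquad\text{for all }x,x^*,
\]
where $\|x^*\|_t$ is the dual norm. If $\lambda$ exceeds the right-hand side, then $(x/\lambda,x^*)$ is a test pair. Hence $G/\gamma$ satisfies this inequality.
\end{proof}

A \emph{multiplier} on a $\sigma$-finite measure space $\Sigma$ is a measurable function $\delta:\Sigma\to\C$ with $|\delta|\le1$.

\begin{dfn}
The set $\Sc(J)$ consists of all products $BQ$, where $Q\in L(X,L^2(\Sigma))$ and $B\in L(L^2(\Sigma),X)$ for some $\Sigma$, such that $B\delta Q\in\Bc(J)$ for every multiplier $\delta$.

Let $c_d(N)$ be the least constant with the following property. For every $J$, every chain of at most $N$ intervals $I_\alpha$ in $J$, and all $Z_\alpha^j\in\Sc(I_\alpha)$, the \emph{ordered sum}
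\begin{equation}\label{eq:ordered}
G=\sum_{\alpha_1<\dots<\alpha_d}Z^d_{\alpha_d}\cdots Z^1_{\alpha_1}
\end{equation}
belongs to $c_d(N)\Bc(J)$.
\end{dfn}

Lemma~\ref{lem:B}$(ii)$ gives $c_1(N)\le2$ and $c_d(N)\le\binom Nd$. Moreover, we automatically have
\begin{equation}\label{eq:closed}
G\in c_d(N)\Sc(J).
\end{equation}
Indeed, if $Z^1_\alpha=B_\alpha Q_\alpha$, then $G$ factors through the direct sum of the spaces $L^2(\Sigma_\alpha)$. Inserting a multiplier $\delta$ replaces $Z^1_\alpha$ by $B_\alpha\delta Q_\alpha\in\Sc(I_\alpha)$, which yields another ordered sum. Property \eqref{eq:closed} allows us to use ordered sums as the factors of further ordered sums.

The goal of this section is the following estimate.

\begin{thm}\label{thm:ordered}
There is an absolute constant $C_*\ge1$ such that
\[
2^dc_d(N)\le\big(C_*\sqrt{\log_2N}\,\big)^{d-1}\qquad\text{for all }d,N\ge2.
\]
\end{thm}

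\subsection{Degrees two and three}
The square root comes from the next lemma. A chain of $2^m$ intervals has $m$ dyadic scales, and we show that each scale makes a bounded contribution to a quantity that behaves like $c_2^2$. The use of complex conjugation in Step~3 was suggested by Rosenblum's proof of Fuglede's theorem \cite{Ros58}.

\begin{lem}\label{lem:low}
There is an absolute constant $C_0$ such that, for all $m\ge1$,
\[
c_2(2^m)^2+c_3(2^m)\le C_0\big(m+\sqrt{c_4(2^m)}\,\big).
\]
\end{lem}

\begin{proof}
\textbf{Step 1: reduction to scalar functions.}
We may assume that the chain has exactly $2^m$ intervals. Take the direct sum of factorizations of $Z^1_\alpha,Z^2_\alpha,Z^3_\alpha$ and divide the left factor by $3$. By convexity, this gives $B_\alpha,Q_\alpha,\Sigma_\alpha$ such that $B_\alpha\delta Q_\alpha\in\Bc(I_\alpha)$ for every multiplier $\delta$, and $Z^j_\alpha=3B_\alpha\delta_jQ_\alpha$ for suitable multipliers $\delta_j$ on $\Sigma=\bigsqcup_\alpha\Sigma_\alpha$.

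Fix a test pair $(x,x^*)$. With the free evolution suppressed, define $y,p\in L^2(\Sigma)$ by
\[
y|_{\Sigma_\alpha}=Q_\alpha x,\qquad x^*(B_\alpha v)=\int_{\Sigma_\alpha}pv\quad(v\in L^2(\Sigma_\alpha)).
\]
After multiplying $B_\alpha$ and $Q_\alpha$ by unimodular functions and adjusting the $\delta_j$, we may assume that $p\ge0$ and $y\ge0$. Let $T$ be the operator on $L^2(\Sigma)$ with blocks $Q_{\alpha'}B_\alpha$ for $\alpha'>\alpha$, and zero blocks otherwise. Let $T^\top$ be its transpose for the bilinear pairing $\int fg$.

For arbitrary multipliers $\delta_j$, the ordered sum of the operators $B_\alpha\delta_jQ_\alpha$, evaluated on $(x,x^*)$, equals
\begin{equation}\label{eq:word}
\int p\,\delta_dT\delta_{d-1}\cdots T\delta_1y .
\end{equation}
For $d=4$ its modulus is at most $c_4:=c_4(2^m)$. By Lemma~\ref{lem:B}$(iv)$, it suffices to estimate \eqref{eq:word} for $d=2,3$.

For a multiplier $b$, put $y_j=(Tb)^jy$ and $p_j=(T^\top b)^jp$, and define
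\[
\mu=py,\qquad g=py_1,\qquad h=p_1y,\qquad q=p_1y_1,\qquad e=p_2y+q+py_2 .
\]
The functions $g,h$ are linear in $b$, and $\mu\ge0$ does not depend on $b$. Let $\eta=(1+c_4)^{-1/2}$. We shall prove that
\begin{equation}\label{eq:goal}
\|q\|_1\le C(m+\eta^{-1})\qquad\text{for every multiplier }b.
\end{equation}

\textbf{Step 2: dyadic scales.}
For $0\le i\le m$, split the indices into consecutive groups of size $2^i$. The convex hulls of the corresponding unions of intervals form a chain. Write $T=T_1+\dots+T_m$, where $T_i$ consists of the blocks leading from the first half to the second half of a group of size $2^i$. Then $T_{>i}=\sum_{j>i}T_j$ consists of the blocks joining different groups of size $2^i$. Consider the polynomials
\[
y^{(i)}(\zeta)=\sum_{j\ge0}\zeta^j(T_{>i}b)^jy,\qquad p^{(i)}(\zeta)=\sum_{j\ge0}\zeta^j(T_{>i}^\top b)^jp,\qquad|\zeta|\le\tfrac1{12}.
\]
To each group assign $U=\zeta\sum B_\alpha bQ_\alpha$, where the sum runs over the group. This operator lies in $\frac16\Bc$ by Lemma~\ref{lem:B}$(ii)$. Inserting the factors $1+U$ of all earlier groups changes $y$ to $y^{(i)}(\zeta)$ on a given group. Inserting those of all later groups changes $p$ to $p^{(i)}(\zeta)$.

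For $i=0$, apply Lemma~\ref{lem:B}$(iii)$ with $Z_\alpha=B_\alpha\delta Q_\alpha$ and optimize over $\delta$. This gives $\|p^{(0)}(\zeta)y^{(0)}(\zeta)\|_1\le6$. By Cauchy's estimates in $L^1$,
\begin{equation}\label{eq:symmetric}
\|\mu\|_1+\|g+h\|_1+\|e\|_1\le C .
\end{equation}

For $i\ge1$, assign to each group the product of $\sum B_\alpha\delta Q_\alpha$ over its second half and $\sum B_\alpha\delta'Q_\alpha$ over its first half. This product lies in $4\Bc$. Lemma~\ref{lem:B}$(iii)$ now gives
\begin{equation}\label{eq:scale}
\Big|\int p^{(i)}(\zeta)\,\delta\,T_i\big(\delta'y^{(i)}(\zeta)\big)\Big|\le24
\end{equation}
for all multipliers $\delta,\delta'$ and all $|\zeta|\le\frac1{12}$.\textbf{Step 3: conjugation.}
Let $b$ be real. The multipliers in \eqref{eq:scale} may depend on $\zeta$, so they can be used to conjugate $p^{(i)}(\zeta)$ and $y^{(i)}(\zeta)$. Thus
\[
\Big|\int\overline{p^{(i)}(\zeta)}\;b\;T_i\Big(b\;\overline{y^{(i)}(\zeta)}\Big)\Big|\le24 .
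\]
The integral is a polynomial in $\bar\zeta$. Since $p,y$ are real, Cauchy's estimate for its linear coefficient reads
\begin{equation}\label{eq:conjugate}
\Big|\int b\,(T_iby)\,\overline{T_{>i}^\top bp}+\int b\;\overline{T_{>i}by}\;(T_i^\top bp)\Big|\le288 .
\end{equation}
Now expand $y_1\bar p_1=\sum_{i,j}(T_iby)\,\overline{T_j^\top bp}$. The terms with $i=j$ vanish, because $T_iby$ is supported on second halves and $T_i^\top bp$ on first halves of the groups. Conjugating the terms with $i>j$ does not change their real parts. Summing \eqref{eq:conjugate} over $i$, we obtain
\begin{equation}\label{eq:hermitian}
\Big|\re\int b\,y_1\bar p_1\Big|\le288\,m\qquad\text{for every real multiplier }b.
\end{equation}

\textbf{Step 4: small sets.}
Let $b$ be any multiplier. We claim that for measurable $F\subset\Sigma$,
\begin{equation}\label{eq:small}
\int_F\mu\le C\eta\quad\Longrightarrow\quad\int_F|q|\le C'\eta^{-1},
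\end{equation}
where $C'$ depends only on $C$. From $gh=\mu q$ we get
\begin{equation}\label{eq:gh}
\max\{|g|,|h|\}\le|g+h|+\sqrt{\mu|q|}.
\end{equation}
Put $R=|p_1y_2|+|p_2y_1|$. The case $d=4$ of \eqref{eq:word} gives $\|R\|_1\le2c_4\le2\eta^{-2}$. The identity
\[
q^2=qe-g\,p_1y_2-h\,p_2y_1
\]
and \eqref{eq:gh} imply that $|q|\le|e|+\big(|g+h|+\sqrt{\mu|q|}\,\big)^{1/2}R^{1/2}$. Integrate over $F$, and use \eqref{eq:symmetric} and the Cauchy--Schwarz inequality. For the finite number $\xi=\eta\int_F|q|$ we find $\xi\le C(1+\xi^{1/4})$. This proves \eqref{eq:small}.

\textbf{Step 5: conclusion.}
Write a given multiplier as $b=3b_1+3ib_2-(2+2i)b_3$, where
\[
b_1=\tfrac13(2+\re b),\qquad b_2=\tfrac13(2+\im b),\qquad b_3=1 .
\]
These three functions take values in $[\frac13,1]$. Let $g_l,h_l$ correspond to $b_l$, and put
\[
F=\Big\{\mu\le\eta\sum_{l=1}^3|g_l+h_l|\Big\}.
\]
Then $\mu>0$ on $F^c$. By \eqref{eq:symmetric}, $\int_F\mu\le C\eta$ and $\int_{F^c}|g_l+h_l|^2/\mu\le C\eta^{-1}$. For every multiplier we have on $F^c$
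\[
2|q|\le\frac{|g|^2+|h|^2}{\mu}=\frac{|g+h|^2}{\mu}-2\re(y_1\bar p_1).
\]
Take this equality for $b_l$, multiply it by $b_l$, and integrate over $F^c$. The last term is controlled by \eqref{eq:hermitian} on $\Sigma$ and by \eqref{eq:small} on $F$. Hence
\[
\int_{F^c}\frac{|g_l|^2+|h_l|^2}{\mu}\le C(m+\eta^{-1}),\qquad l=1,2,3.
\]
By linearity, the same bound holds for the functions $g,h$ corresponding to $b$. This bounds $\int_{F^c}|q|$, and \eqref{eq:goal} follows from \eqref{eq:small}.

For $d=2$, take $b=\delta_1$. By \eqref{eq:gh}, \eqref{eq:symmetric} and \eqref{eq:goal}, the modulus of \eqref{eq:word} is at most $\|g\|_1\le C(m+\eta^{-1})^{1/2}$.

For $d=3$, it is at most $\int|T^\top\delta_3p|\,|T\delta_1y|$. Take $b=\frac12(\delta_3+\omega\delta_1)$ with $|\omega|=1$. The coefficient of $\omega$ in the trigonometric polynomial $\bar p_1y_1$ is $\frac14\overline{T^\top\delta_3p}\;T\delta_1y$. By \eqref{eq:goal}, its $L^1$ norm is at most $C(m+\eta^{-1})$. Since $\eta^{-1}\le1+\sqrt{c_4}$, the lemma follows.
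\end{proof}

\subsection{All degrees}
Consider a chain of $N^\nu$ intervals, indexed in lexicographic order by strings of $\nu$ digits in base $N$. The \emph{label} of a pair $\alpha<\alpha'$ is the position of the first digit in which they differ. For $\boldsymbol\ell\in\{1,\dots,\nu\}^{d-1}$, let $G_{\boldsymbol\ell}$ be the part of \eqref{eq:ordered} in which $(\alpha_j,\alpha_{j+1})$ has label $\ell_j$ for every $j$.

We associate with $\boldsymbol\ell$ an ordered rooted tree with $d$ leaves. The empty sequence gives a single leaf. Otherwise, suppose that the smallest label occurs $n-1$ times. Deleting these occurrences splits $\boldsymbol\ell$ into $n$ possibly empty sequences, whose trees we attach to a new root. Let $n(v)\ge2$ be the number of children of an inner vertex $v$. Then $\sum_v(n(v)-1)=d-1$.

\begin{lem}\label{lem:tree}
We have $G_{\boldsymbol\ell}\in2\,\pi(\boldsymbol\ell)\,\Sc(J)$, where $\pi(\boldsymbol\ell)=\prod_v2^{n(v)}c_{n(v)}(N)$ and $v$ runs over the inner vertices.
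\end{lem}

\begin{proof}
We use induction on $d$. For $d=1$, use \eqref{eq:closed} and the bound $c_1\le2$, which holds for chains of any length.

Let $d\ge2$, let $\ell$ be the smallest label, and let $\boldsymbol\ell^1,\dots,\boldsymbol\ell^n$ be the subsequences described above. In each term of $G_{\boldsymbol\ell}$, all indices share their first $\ell-1$ digits. Fix these digits. The factors then form $n$ consecutive blocks, and the $\ell$-th digit is constant within each block and increases strictly from block to block.

For a fixed value of this digit, the sum over the $i$-th block lies in $2\pi(\boldsymbol\ell^i)\Sc$ on the corresponding interval, by the induction hypothesis. The sum over the values of the digit is an ordered sum of degree $n$ over $N$ intervals. By \eqref{eq:closed}, it lies in $\pi(\boldsymbol\ell)\Sc$. Finally, summing over the first $\ell-1$ digits costs the factor $c_1\le2$.
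\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ordered}]
Put $\nu=2^{42}$, so that $128\nu^{1/3}=\nu^{1/2}$. Choose $\Gamma\ge4\nu$ with
\[
C_0(\Gamma^{-2}+\Gamma^{-1/2})\le\frac1{16\nu^2},
\]
and let $K_m=\Gamma\sqrt m$. We prove by induction over $m=1,\nu,\nu^2,\dots$ that
\begin{equation}\label{eq:induction}
2^dc_d(2^m)\le K_m^{d-1}\quad(d\ge2),\qquad 2^dc_d(2^m)\le(K_m/\nu)^{d-1}\quad(d=2,3).
\end{equation}
For $m=1$ this follows from $c_d(2)\le\binom2d$.

Assume \eqref{eq:induction} for $m$. Using the first bound for $n\ge4$ and the second for $n=2,3$, we get
\[
\nu\,2^nc_n(2^m)\le(\nu^{1/3}K_m)^{n-1},\qquad n\ge2 .
\]
Apply Lemma~\ref{lem:tree} with $N=2^m$ and sum over $\boldsymbol\ell$. A sequence $\boldsymbol\ell$ is determined by its tree together with one of $\nu$ labels at each inner vertex. Each tree has at most $2d-2$ edges, so encoding trees by depth-first walks shows that there are at most $16^{d-1}$ of them. Therefore, for $d\ge2$,
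\[
2^dc_d(2^{\nu m})\le2^{d+1}(16\nu^{1/3}K_m)^{d-1}\le(128\nu^{1/3}K_m)^{d-1}=K_{\nu m}^{d-1}.
\]
This is the first bound in \eqref{eq:induction} for $\nu m$. Insert its case $d=4$ into Lemma~\ref{lem:low}. Since $K_{\nu m}\ge\Gamma$,
\[
c_2(2^{\nu m})^2+c_3(2^{\nu m})\le C_0\big(\nu m+K_{\nu m}^{3/2}\big)\le\frac{K_{\nu m}^2}{16\nu^2}.
\]
This gives the second bound and completes the induction.

For arbitrary $N\ge2$, choose a power $m$ of $\nu$ with $\log_2N\le m\le\nu\log_2N$. The theorem follows with $C_*=\Gamma\sqrt\nu$.
\end{proof}

\section{The converse Lyapunov theorem}\label{sec:converse}

In continuous time there are infinitely many scales. An interpolation argument shows that only about $\ln(2+\kappa)$ of them matter.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Replacing $D$ by $aD$, we may assume that $a=1<r$. Put
\[
N=\lceil2+k\beta/w\rceil,\qquad K=C_*\sqrt{\log_2N}.
\]
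By Propositions~\ref{prop:storage} and~\ref{prop:weight}, it suffices to prove \eqref{eq:products} with $CK$ in place of $K$. Below, $M,M_1,M_2$ may depend on the system, but not on $d$, the labels or the perturbations.

\textbf{Step 1: the norms.}
Define
\[
\|x\|_s=\sup\{\|W_\Delta(t,s)x\|:\ t\ge s,\ \Delta\in\Mc\}.
\]
Lemma~\ref{lem:uniform} gives $\|x\|\le\|x\|_s\le M\|x\|$. Since perturbations can be concatenated, $W_\Delta(t,s)$ is a contraction on $[s,t]$ for each $\Delta\in\Mc$. Thus Section~\ref{sec:ordered} applies, and every element of $\Bc(J)$ has norm at most $M$ in $L(X)$.

For $\Delta\in\Mc$ and $I=[s,t]$ we have
\begin{equation}\label{eq:leaf}
\int_s^tW(t,\tau)D(\tau)\Delta(\tau)E(\tau)W(\tau,s)\,d\tau\in2\Sc(I),
\end{equation}
where operator integrals are taken in the strong sense. Indeed, an orthonormal basis of $H$ identifies $L^2(I,Y)$ with a scalar space $L^2(\Sigma)$, and its multipliers with restrictions of elements of $\Mc$. The operator in \eqref{eq:leaf} is $BQ$ with
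\[
Qx=E(\cdot)W(\cdot,s)x,\qquad Bv=\int_s^tW(t,\tau)D(\tau)\Delta(\tau)v(\tau)\,d\tau .
\]
Moreover, $B\delta Q$ is the linear coefficient of the entire function $\zeta\mapsto W_{\zeta\Delta\delta}(t,s)$. So \eqref{eq:leaf} follows from Lemma~\ref{lem:B}$(i)$.

\textbf{Step 2: decomposition of $L$.}
Let $t_*=(\ln N)/w$. For $\ell\ge0$, divide $\R_+$ into half-open \emph{cells of generation $\ell$} of length $t_*N^{-\ell}$. Assign a label in $\mathbb Z$ to each pair of times $s<t$ as follows. If they lie in the same cell of generation $0$, the label is the first generation $\ell\ge1$ which separates them. Otherwise the label is $-j$, where $j\ge0$ is the number of cells of generation $0$ strictly between their cells.

Let $L_\ell$ be obtained by restricting the kernel of $L$ to pairs with label $\ell$. For $\ell\ge1$ these pairs satisfy $t-s\le t_*N^{1-\ell}$, and for $\ell\le0$ they satisfy $t-s\ge|\ell|t_*$. Young's inequality gives
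\begin{equation}\label{eq:pieces}
\|L_\ell\|\le N^{3-|\ell|},\qquad L=\sum_{\ell\in\mathbb Z}L_\ell .
\end{equation}

\textbf{Step 3: a product with fixed labels.}
For $\Delta_j\in\Mc$ and $\boldsymbol\ell\in\mathbb Z^{d-1}$, consider
\[
\mathcal W_{\boldsymbol\ell}=L\Delta_dL_{\ell_{d-1}}\Delta_{d-1}\cdots L_{\ell_1}\Delta_1L .
\]
Its kernel is $E(t)G(t,s)D(s)$, where
\[
G(t,s)=\int W(t,t_d)(D\Delta_dE)(t_d)W(t_d,t_{d-1})\cdots(D\Delta_1E)(t_1)W(t_1,s)\,dt_1\cdots dt_d .
\]
The integral extends over all $s<t_1<\dots<t_d<t$ for which $(t_j,t_{j+1})$ has label $\ell_j$.

The non-positive labels cut $(t_1,\dots,t_d)$ into blocks. Fix the cell of generation $0$ which contains $t_1$. There are at most $2+(t-s)/t_*$ choices. This determines the cell of generation $0$ of every block, so the integral becomes a product of integrals over distinct cells.

Consider a block with $d'$ variables, and choose a generation $\nu\ge1$ not smaller than any of its labels. Consecutive variables lie in different cells of generation $\nu$, and these cells determine the labels. Hence the integral over the block is a sum of the kind treated in Lemma~\ref{lem:tree}. Its factors are the operators \eqref{eq:leaf} on the cells of generation $\nu$, intersected with $[s,t]$. By Theorem~\ref{thm:ordered}, it lies in
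\[
2^{d'}\cdot2K^{d'-1}\Bc\subset(4K)^{d'}\Bc .
\]
Lemma~\ref{lem:B}$(ii)$ now yields
\[
\|G(t,s)\|\le M\big(2+(t-s)/t_*\big)(4K)^d .
\]
A direct estimate of the integrand also gives
\[
\|G(t,s)\|\le k\frac{(k\beta(t-s))^d}{d!}e^{-w(t-s)}\le k(2N)^de^{-w(t-s)/2}.
\]
Use the first bound for $t-s\le2d\ln(2N)/w$ and the second otherwise. By Young's inequality,
\begin{equation}\label{eq:first}
\|\mathcal W_{\boldsymbol\ell}\|\le M_1d^2(4K)^d\le M_1(16K)^d .
\end{equation}

\textbf{Step 4: summation over the labels.}
By \eqref{eq:pieces}, we also have $\|\mathcal W_{\boldsymbol\ell}\|\le\|L\|^2\prod_jN^{3-|\ell_j|}$. Take the geometric mean of this bound and \eqref{eq:first}, with exponents $\vartheta=1/(2\ln N)$ and $1-\vartheta$. We obtain
\[
\|\mathcal W_{\boldsymbol\ell}\|\le M_2(16K)^d\prod_{j=1}^{d-1}e^{(3-|\ell_j|)/2}.
\]
Summation over $\boldsymbol\ell$ gives $\|L\Delta_d\cdots L\Delta_1L\|\le M_2(CK)^d$ for all $d\ge1$. This implies \eqref{eq:products} with $CK$ in place of $K$, and so $r_s\ge c/K$.

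Undoing the normalization proves the first assertion. The others follow by letting $a\uparrow r$.
\end{proof}

\section{Examples}\label{sec:examples}

We now prove Theorem~\ref{thm:sharp}. A quadratic function that decreases under all scalar perturbations also controls pairs of trajectories coupled by matrix perturbations of the same norm. We therefore look for polynomials which are small at scalar arguments but large at much smaller matrix arguments.

\subsection{A family of polynomials}
For $\lambda\in\K$, define polynomials $F_j$ in $2^j$ non-commuting variables by $F_0(T)=T$ and
\begin{equation}\label{eq:F}
F_{j+1}=\frac\lambda2\big(F_j'+F_j''(1+2F_j')\big).
\end{equation}
Here $F_j'$ and $F_j''$ are copies of $F_j$ in the first and second halves of the variables. If all arguments equal $z$, then $F_j$ is the $j$-th iterate $f^j(z)$ of $f(z)=\lambda(z+z^2)$.

\begin{lem}\label{lem:poly}
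For each $\K$ there are $\lambda\in\K$, $\rho\in(0,1]$ and $\gamma>0$ such that:
\begin{enumerate}
\item[$(i)$] $|\gamma F_j|\le\frac12$ for all $j$ and all arguments in $\K$ of modulus at most $\rho$;
\item[$(ii)$] for every sufficiently small $\varepsilon>0$ there is $m\ge1$ such that for each $\xi\in\K^2$ some tuple $\mathbf T$ of matrices in $\K^{2\times2}$ of norm at most $\varepsilon$ satisfies $\|\gamma F_m(\mathbf T)\xi\|\ge4\|\xi\|$.
\end{enumerate}
Here $m\le C\varepsilon^{-2}$ if $\K=\C$, and $m\le C\ln(1/\varepsilon)$ if $\K=\R$.
\end{lem}

\begin{proof}
\textbf{Complex case.} Let $\lambda=\exp(\pi i(\sqrt5-1))$. This multiplier has a Diophantine rotation number. By Siegel's theorem \cite{Sie42}, there is a function $\varphi$, holomorphic near $0$, with
\[
\varphi\circ f=\lambda\varphi,\qquad\varphi(0)=0,\qquad\varphi'(0)=1 .
\]
Comparing coefficients gives $\varphi''(0)=2/(1-\lambda)$. Since $|\lambda|=1$, we have $\re(-\lambda\varphi''(0))=1$.

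Starting from $z_0=0$ and $h_0=\varepsilon$, define, as long as $|z_j|<\frac12$,
\[
z_{j+1}=f(z_j)-\lambda\omega_jh_j^2,\qquad h_{j+1}=|1+2z_j|\,h_j,\qquad\omega_j=\frac{1+2z_j}{1+2\bar z_j}.
\]
We claim that for all orthogonal $\xi,\xi'\in\C^2$ of equal length there are matrices of norm at most $\varepsilon$ with $F_j(\mathbf T)\xi=z_j\xi+h_j\xi'$. This is clear for $j=0$. For the induction step, drop the index $j$ and choose the first half of the matrices so that $F'\xi=z\xi+h\xi'$. The vectors
\[
y=(1+2F')\xi=(1+2z)\xi+2h\xi',\qquad y'=\omega\big(-2h\xi+(1+2\bar z)\xi'\big)
\]
are orthogonal and of equal length. Choose the second half so that $F''y=zy+hy'$. Then \eqref{eq:F} maps $\xi$ to
\[
\lambda(z+z^2-\omega h^2)\xi+\lambda(1+2z)h\,\xi'.
\]
Adjusting the phase of $\xi'$ proves the claim.

Put $H_j=h_j|\varphi'(z_j)|$. Since $\varphi'(f(z))(1+2z)=\varphi'(z)$, Taylor's formula gives
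\[
\ln\frac{H_{j+1}}{H_j}=\ln|\varphi'(z_{j+1})|-\ln|\varphi'(f(z_j))|=h_j^2\big(1+O(|z_j|+h_j)\big).
\]
Hence there is $\rho_0\in(0,\frac12)$ with the following property. If $|z_j|^2+h_j^2\le\rho_0^2$, then $H_j\le2h_j\le1$ and $H_{j+1}\ge H_je^{h_j^2/2}$, and consequently
\[
H_{j+1}^{-2}\le H_j^{-2}e^{-H_j^2/4}\le H_j^{-2}-\tfrac18 .
\]
For $\varepsilon<\rho_0$ it follows that $|z_m|^2+h_m^2>\rho_0^2$ for some $1\le m\le8\varepsilon^{-2}+1$. This proves $(ii)$ with $\gamma=4/\rho_0$.

For $(i)$, let $\Dc$ be the image under $\varphi^{-1}$ of a small closed disc centred at $0$. Then $f(\Dc)=\Dc$. If the disc is small enough, then $\Dc\subset\{|z|\le\rho_0/8\}$ and $\log(1+2\Dc)$ is convex, since a conformal map sends sufficiently small discs to convex sets. For $z',z''\in\Dc$, there is therefore $z\in\Dc$ with $(1+2z)^2=(1+2z')(1+2z'')$, and
\[
\tfrac\lambda2(z'+z''+2z'z'')=f(z)\in\Dc .
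\]
Thus all $F_j$ map arguments from $\Dc$ into $\Dc$. Choose $\rho$ with $\{|z|\le\rho\}\subset\Dc$.

\textbf{Real case.} We use the golden-ratio amplification familiar from Boolean formulas \cite{Val84}. Let $\lambda=1-\sqrt5$ and $\tau=(1+\sqrt5)/2$. In the coordinate $s=1+2z$, the recursion \eqref{eq:F} becomes $(s',s'')\mapsto\tau-s's''/\tau$, which preserves $[0,\tau]$. This gives $(i)$ with $\rho=\frac14$ and $\gamma=1$.

Let $m$ be the least integer with $|\lambda|^m\varepsilon\ge4$. Since $(f^m)'(0)=\lambda^m$, Cauchy's estimate gives $\zeta\in\C$ with $|\zeta|=\varepsilon$ and $|f^m(\zeta)|\ge4$. For $(ii)$, let every matrix be multiplication by $\zeta$ on $\R^2=\C$.
\end{proof}

\subsection{Realization by periodic systems}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Take $\lambda,\rho,\gamma,m$ from Lemma~\ref{lem:poly}, with $\varepsilon\le1$. It suffices to construct a system with $n=2m+2$, $r\ge\rho$, $r_q\le\varepsilon$ and $\kappa\le e^{Cm}$.

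\textbf{Step 1: a sequence of linear maps.}
Denote the coordinates of $\K^n$ by $x_0,y_0,\dots,x_m,y_m$. We use three kinds of steps. An \emph{erasure} sets one coordinate to zero. A \emph{shear} adds a multiple of one coordinate to another. A \emph{query} adds $\delta x_0$ to $y_0$, with a new parameter $\delta$ each time.

The procedure $P_0$ is one query. The procedure $P_{j+1}$ is the following:
\begin{enumerate}
\item erase $x_j$ and $y_j$, add $x_{j+1}$ to $x_j$, and run $P_j$;
\item add $2y_j$ to $x_j$ and run $P_j$ again;
\item add $\frac\lambda2y_j$ to $y_{j+1}$, and erase $x_j$ and $y_j$.
\end{enumerate}
By induction and \eqref{eq:F}, $P_j$ adds $F_jx_j$ to $y_j$, erases the coordinates with index below $j$, and changes nothing else.

One \emph{period} consists of erasing $y_m$, running $P_m$, erasing $x_m$, adding $\gamma y_m$ to $x_m$, and erasing $y_m$. It has $S\le C2^m$ steps. Their product is $\gamma F_m\Pi$, where $\Pi$ is the projection onto the coordinate $x_m$.

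Suppose that all query parameters have modulus at most $\rho$. Then $\|\gamma F_m\Pi\|\le\frac12$, and every complete run of any $P_j$ has norm at most $C$. Each segment of consecutive steps in a period consists of at most $Cm$ single steps and complete runs. Its product therefore has norm at most $e^{Cm}$.

\textbf{Step 2: the matrix $A(t)$.}
Let $\Lambda=e^{C_1m}$, where $C_1$ is a large absolute constant. We say that a matrix $\exp Q$ is \emph{applied quickly} if $A(t)=\chi(t)Q$ on an interval of length $\Lambda^{-3}$. Here $0\le\chi\le C\Lambda^3$ is smooth, is supported inside that interval, and has integral $1$.

Each shear is the exponential of a nilpotent matrix and is applied quickly. Each erasure is replaced by multiplication of the coordinate by $e^{-\Lambda}$, applied quickly. For a query, let $R$ multiply $x_0$ by $\Lambda$ and $y_0$ by $\Lambda^{-1}$. We apply $R$ quickly, then \emph{wait} with $A=0$ for the time $\Lambda^{-2}$, and then apply $R^{-1}$ quickly. Periodic repetition gives a smooth function $A$ with period at most $1$ and $\|A\|_\infty\le C\Lambda^4$.

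\textbf{Step 3: the margin $r$.}
Let $\|\Delta(t)\|\le\rho$. By Gronwall's inequality, the transition matrix of $A+\Delta$ over a shear or an erasure differs from the corresponding step by at most $C/\Lambda$.

Consider a query, and let $R(t)$ be the unperturbed transition matrix from its beginning. It equals $I$ at the end of the query. So the perturbed transition matrix over the query is that of $R(t)^{-1}\Delta(t)R(t)$. During the waiting phase, the $(y_0,x_0)$ entry of this matrix is $\Lambda^2\Delta_{y_0x_0}(t)$, and the rest has norm at most $C\Lambda$. During the quick phases, the whole matrix has norm at most $\Lambda^2$. Apart from that one entry in the waiting phase, its $L^1$ norm is thus at most $C/\Lambda$. Hence the transition matrix is within $C/\Lambda$ of a query whose parameter is the mean of $\Delta_{y_0x_0}$ over the waiting phase. This mean has modulus at most $\rho$.

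Expand the product over a period in these errors. By the bound for segments, the total error is at most
\[
e^{Cm}\Big(\big(1+Ce^{Cm}/\Lambda\big)^S-1\Big)\le\tfrac14
\]
if $C_1$ is large. Every perturbed period map therefore has norm at most $\frac34$, and $r\ge\rho$.

The same expansion shows that $\|W(t,s)\|\le e^{Cm}$ within a period. Thus $(\Hc_1)$ holds with $k=e^{Cm}$ and $w=\ln\frac43$. The choice $\Delta=-A$ shows that $r\le\|A\|_\infty$. Hence $\kappa\le e^{Cm}$.

\textbf{Step 4: a growing pair of trajectories.}
Now let the state be $\Xi\in\K^{n\times2}$, with the Frobenius norm, so that each coordinate holds a vector in $\K^2$. Let
\[
\dot\Xi=A(t)\Xi+\Upsilon(t),
\]
where $\Upsilon=0$ outside the waiting phases. In a waiting phase, the only non-zero row of $\Upsilon$ is the row $y_0$. It is obtained from the row $x_0$ of $\Xi$ by applying a matrix $T$ with $\|T\|\le\varepsilon$. This realizes exactly a query with parameter $T$, and $\|\Upsilon\|\le\varepsilon\|\Xi\|$.

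Only the erasures are inexact. Hence the period map differs from $\gamma F_m(\mathbf T)\Pi$ by at most $SC^Se^{-\Lambda}$, which is at most $1$ if $C_1$ is large.

Suppose that $\|(I-\Pi)\Xi\|\le\|\Pi\Xi\|$ at the start of a period. Choose $\mathbf T$ by Lemma~\ref{lem:poly}$(ii)$ for the row $x_m$. The state $\Xi'$ at the end of the period satisfies
\[
\|\Pi\Xi'\|\ge(4-\sqrt2)\|\Pi\Xi\|,\qquad\|(I-\Pi)\Xi'\|\le\sqrt2\,\|\Pi\Xi\|.
\]
So the choice can be repeated. Starting from $\Xi(0)=\Pi\Xi(0)\ne0$, we obtain an exponentially growing function $\Xi$.

\textbf{Step 5: the margin $r_q$.}
Suppose that $V$ is a quadratic ISS Lyapunov function for the gain $\varepsilon$. For every orthonormal basis $e_1,e_2$ of $\K^2$,
\[
\mathcal V(t):=\tr\big(\Xi(t)^*P(t)\Xi(t)\big)=V(t,\Xi(t)e_1)+V(t,\Xi(t)e_2).
\]
Outside the waiting phases, both $\Xi e_l$ solve \eqref{eq:system} with $v=u=0$.

In a waiting phase, the row $\xi$ of $\Xi$ with index $x_0$ and the row $\upsilon$ of $\Upsilon$ with index $y_0$ are constant. The form $e\mapsto\varepsilon^2|\xi e|^2-|\upsilon e|^2$ has non-negative trace. Rotating an orthonormal eigenbasis by $\pi/4$ gives a basis on both vectors of which the form is non-negative. For this basis, both $\Xi e_l$ solve \eqref{eq:system} during the phase, with $a=\varepsilon$, $v=\Upsilon e_l$ and $u=0$.

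Adding \eqref{eq:dissipation} over $l$ and over all phases gives $\eta\int_0^\infty\|\Xi\|^2dt\le\mathcal V(0)$. This contradicts Step~4. Hence $r_q\le\varepsilon$.
\end{proof}

\begin{rem}
The bound in \cite{HIP89} also allows the operator $L$ to start at any time $t_0$, and it uses scalar Bohl transformations $\theta$. These may be unbounded, but satisfy $|\theta(t)/\theta(s)|\le M_\sigma e^{\sigma|t-s|}$ for every $\sigma>0$. In our examples this bound is still at most $\varepsilon$.

Indeed, let $L_{t_0}$ be the restriction of $L$ to $[t_0,\infty)$. Columnwise,
\[
\theta\Xi=\theta W(\cdot,t_0)\Xi(t_0)+(\theta L_{t_0}\theta^{-1})(\theta\Upsilon),
\]
and the first term on the right is square integrable. If $\varepsilon\|\theta L_{t_0}\theta^{-1}\|<1$, then the small-gain estimate on finite intervals gives $\theta\Xi\in L^2$. This is impossible, since $\Xi$ grows exponentially. Thus scalar Bohl transformations do not recover the complex stability radius, even up to an absolute factor.
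\end{rem}

\section{Conclusion}\label{sec:conclusion}

For uniformly exponentially stable evolution families on complex Hilbert spaces with bounded perturbation operators, the worst-case ratio between the ISS margin and the margin certified by a common quadratic Lyapunov function has the exact order $\sqrt{\ln(2+\kappa)}$. The upper bound is independent of the dimension, and the lower bound is attained by smooth periodic ordinary differential equations. Over the real field the ratio can be a power of $\kappa$ and exponential in the dimension. We have not tried to optimize the absolute constants. Perturbations acting through the boundary, for which $D$ or $E$ is unbounded, are not covered by our results and are a natural next step.

\end{document}
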